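# Minimax Q-Iteration in Supremum Norm: Sharp Horizon Dependence without the Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Yang, Wang and Wang showed that kernel fitted Q-iteration finds a policy with $\|Q^*-Q^\pi\|_\infty$ of order $(\log n/n)^{\alpha/(2\alpha+d)}$ when Bellman backups are $\alpha$-Hölder on $[0,1]^d$. Their constant depends on the discount factor in an unspecified way. We give a new algorithm and a lower bound for this problem. Over a wide range of parameters they match up to constants depending only on $\alpha$ and $d$, jointly in the accuracy, horizon, Hölder radius, coverage, number of actions and confidence level. The optimal rate turns out to be $n^{-\alpha/(2\alpha+d)}$, with no logarithm. Moreover, for $\alpha>1$ the cubic horizon dependence of tabular problems is not always attainable, and a second term with the fourth power of the horizon is necessary.

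## 1 Introduction

Batch reinforcement learning seeks a good policy from a fixed set of transitions. Fitted Q-iteration does so through a sequence of regressions, and its classical analysis pays for distribution shift with concentrability coefficients [11]. Yu, Yang, Wang and Wang [17] avoid these coefficients by working in supremum norm. They assume that Bellman backups lie in an $\alpha$-Hölder ball of radius $L$ and that the sampling density is bounded below. After $K$ kernel regressions, each on $n$ new samples, their policy satisfies

$$\|Q^*-Q^{\pi_K}\|_\infty\le \frac{C(L,R_{\max},\gamma,\alpha)}{(1-\gamma)^2}\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}}+\frac{4\gamma^KR_{\max}}{(1-\gamma)^2}\tag{1}$$

with probability $1-n^{-4}$. The first term has the optimal rate for estimating a regression function [15] or a Q-function [3] in supremum norm. It does not follow that it is optimal for learning a policy, in $n$ or in the horizon $H=1/(1-\gamma)$.

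For tabular problems, the cost per state-action pair is of order $H^3/\epsilon^2$ [1, 14], and the logarithmic factor is now known too [19]. Less is known for continuous states. Nearest neighbor methods [13, 18] handle Lipschitz models, and [18] is optimal in $\epsilon$ up to logarithms under uniform ergodicity. With a generative model, [16] gives bounds for kernel models. In the same sampling model, [9] attains the optimal exponent of $\epsilon$ under a weaker smoothness condition, with a constant exponential in the horizon. The recent minimax results [6, 7] identify the exponent of the sample size, with the horizon fixed and logarithms ignored. Horizon lower bounds under function approximation appear in [5], whose continuous instance is piecewise constant on an arbitrarily fine partition. To our knowledge, no matching bounds in the horizon were known for the model of [17].

We provide such bounds. Let $A$ be the number of actions and $\kappa$ the lower bound on the sampling density. Suppose, for example, that $\alpha>1$, $d\ge2$, $\epsilon/H\le L\le H$ and $\epsilon\le cH/\log^3(eH)$. Then the total number of transitions that is necessary and sufficient for $\|Q^*-Q^{\hat\pi}\|_\infty\le\epsilon$ with probability $1-\delta$ is of order

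$$\frac{\log(A/\delta)}{\kappa\,\epsilon^2}\left[H^3\Big(\frac{HL}{\epsilon}\Big)^{d/\alpha}+H^4\Big(\frac{HL}{\epsilon}\Big)^{(d-1)/\alpha}\right].\tag{2}$$

No logarithm is hidden in (2). Section 4 treats all $\alpha>0$ and $d\ge1$.

There are three contributions. First, we improve (1) in both $n$ and $H$ and drop its kernel assumptions. The logarithm disappears because a smooth transition kernel is automatically controlled by a single measure. Second, we prove a matching lower bound, including the second term of (2). Third, for $d=1$ we show that this term is smaller by exactly one logarithm, which is gained by averaging over bandwidths.

The algorithm builds on tabular ideas: total variance bounds [1], variance reduction with error halving [14], truncated updates [8], and reward shaping [12] (see also [20]). In particular, the inner loop is the optimistic dyadic scheme of Chen, Lu and Zhang [4]. We run it with local polynomials on a reshaped reward and give a self-contained analysis. The lower bound embeds a two-state chain like that of [1] in a smooth kernel.

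## 2 Background

This section fixes notation. Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $d$.

### 2.1 Reinforcement Learning

We consider a Markov decision process (MDP) with states $\mathcal S=[0,1]^d$, an action set $\mathcal A$ of size $A\ge2$, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in[1/2,1)$. Observed rewards lie in $[-1,1]$. Policies are stationary and may be randomized, and all functions are bounded and measurable.

Write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$ and $P_x=P(\cdot\mid x)$. For a function $W$ on $\mathcal S$, let

$$PW(x)=\int W\,dP_x,\qquad \mathbb VW=P(W^2)-(PW)^2 .$$

The data are $n$ independent transitions $(x_i,r_i,s_i')$, with $x_i\sim\tau$, $\mathbb E[r_i\mid x_i]=r(x_i)$ and $s_i'\sim P_{x_i}$.

For a reward $g$ on $\mathcal X$, define

$$V_g^\pi(s)=G^\pi g(s)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^tg(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad V_g^*=\max_\pi V_g^\pi .$$

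We omit the subscript when $g=r$. Since $Q^\pi=r+\gamma PV^\pi$,

$$Q^*-Q^\pi=\gamma P(V^*-V^\pi).\tag{3}$$

**Supersolutions and reward shaping.** Let $D_gU(s,a)=U(s)-g(s,a)-\gamma PU(s,a)$. We call $U$ a *supersolution* for $g$ if $D_gU\ge0$. Telescoping gives

$$G^\pi D_gU=U-V_g^\pi.\tag{4}$$

Hence every supersolution dominates $V_g^*$. Also, replacing $g$ by $-D_gU$ subtracts $U$ from the value of every policy.

### 2.2 Hölder Space and Local Polynomials

Let $\underline\alpha=\lceil\alpha\rceil-1$. The Hölder seminorm is

$$[f]_\alpha=\max_{|\mathbf j|=\underline\alpha}\ \sup_{s\ne\tilde s}\frac{|\partial^{\mathbf j}f(s)-\partial^{\mathbf j}f(\tilde s)|}{\|s-\tilde s\|_\infty^{\alpha-\underline\alpha}}.$$

A *cell* is a dyadic cube of $\mathcal S$ together with an action. We split each cell into $R^d$ equal subcells, where $R$ is a large constant. Given a batch of data, a *$t$-fit* on a cell keeps the first $t$ transitions in each subcell. It then fits a polynomial of degree at most $\underline\alpha$ to their responses by least squares. If a subcell has too few transitions, the algorithm aborts and returns an arbitrary policy.

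## 3 Reshaped Q-Iteration

The algorithm alternates two steps. It first solves the current problem to constant relative accuracy. It then subtracts this solution by reward shaping, which halves the scale of the problem. Only the second step needs an accurate regression.

For an accuracy $\epsilon$, put

$$\eta=\frac\epsilon H,\qquad h=\min\Big\{1,\Big(\frac\eta L\Big)^{1/\alpha}\Big\},\qquad B=\max\Big\{1,\frac LH\Big\}^{1/\alpha},\qquad \theta=BHh\cdot\mathbf 1\{\alpha>1\},$$

and

$$\Psi=\begin{cases}1+\theta,&d\ge2,\\ (1+\theta)/\log(e+\theta),&d=1,\end{cases}\qquad\qquad N(\epsilon)=\frac{H^3\,\Psi}{\kappa\,\epsilon^2h^d}.\tag{5}$$

Let $\bar h\in(h/2,h]$ be a power of $1/2$, and let $\beta=\min\{\alpha,1\}$. For $\delta\le1/4$, set

$$J=\lceil\log_2(H/\eta)\rceil,\qquad p=\max\{\log(AB/\delta),\,4(d+1)/\beta\},\qquad \iota=C_1(p+J).$$

Here and below, $C_1,C_2,C_3$ are large constants chosen in the proofs.

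### 3.1 Regression Estimators

We use two estimators of $PW$, both with responses $W(s_i')$. A call with sample parameter $t$ or $m$ uses a new batch of $\lceil 2tR^d/(\kappa\bar h^d)\rceil$ or $\lceil 2mR^d/(\kappa\bar h^d)\rceil$ transitions, respectively.

**The plain estimator $\widehat P_mW$.** For $d\ge2$, use an $m$-fit on each cell of side $\bar h$, and set $M=0$.

For $d=1$, set $M=\lceil\log_2(2+\theta)\rceil$ and let $m$ be a multiple of $2^M$. For $l=1,\dots,M$, let $c_l(x)$ be the dyadic sibling of the cell of side $2^{-l}\bar h$ containing $x$. Evaluate at $x$ the $(2^{-l}m)$-fit on $c_l(x)$, and average these $M$ numbers.

The same construction with responses $r_i$ defines $\hat r_m$.

**The optimistic estimator $\overline P_{t,w}W$.** For $\|W\|_\infty\le w$, use a $t$-fit on each cell of side $\bar h$ and add an empirical Bernstein bonus [10],

$$C_2\big(\sqrt{\hat v\iota/t}+w\iota/t+w\eta/H\big).$$

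Here $\hat v$ is the mean squared deviation of the cell's retained responses from their average.

### 3.2 Implementation of the Inner Loop

Let $K=2^I\in[4H,8H)$ and $t_0=\lceil C_3\iota I(I+\theta)\rceil$.

**Algorithm 1** $\mathrm{Halve}(g,u)$

1. Set $b=u/H$, $V_0=0$ and $E_0=0$.
2. For $k=0,\dots,K-2$:
   - If $k\ge1$, let $2^i$ be the largest power of two dividing $k$, and set $E_k=E_{k-2^i}+\overline P_{2^it_0,\,2^ib}(V_k-V_{k-2^i})$.
   - Set $V_{k+1}=\max\big\{V_k-b,\ \min\{V_k,\ \max_a(g+\gamma E_k)(\cdot,a)\}\big\}$.
3. Return $\max\{V_{K-1},-u\}$.

### 3.3 Implementation of the Outer Loop

Let $u_j=2^{1-j}H$, and let $m_j$ be the least multiple of $2^M$ with

$$m_j\ge H\Psi\big(p\,2^{-j}\eta^{-2}+\iota J^3\big).$$

**Algorithm 2** Reshaped Q-iteration

1. Clip $\hat r_{m_0}$ to $[-1,1]$, subtract $1$, and call the result $g_0$.
2. For $j=0,\dots,J-1$, set
$$W_j=\mathrm{Halve}(g_j,u_j),\qquad g_{j+1}=\min\{0,\ g_j+\gamma\widehat P_{m_j}W_j-W_j\}.$$
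3. Return $\hat\pi(s)=\operatorname{argmax}_a g_J(s,a)$, breaking ties in a fixed order.

Each function can be evaluated at a state by replaying the recursion with the stored polynomials. The running time is therefore polynomial in the sample size.

## 4 Theoretical Results

We make two assumptions.

**Assumption 1.** *For every $V:\mathcal S\to[-H,H]$ and every $a$, we have $[(r+\gamma PV)(\cdot,a)]_\alpha\le L$.*

**Assumption 2.** *For every Borel set $E\subseteq\mathcal S$ and every $a$, we have $\tau(E\times\{a\})\ge\kappa\,\mathrm{Leb}(E)$, where $0<\kappa\le1/A$.*

Assumption 2 is the coverage condition of [17], with full support. Assumption 1 follows from the Hölder part of their Assumption 3 for one-step backups, provided their function space contains the constants. To see this, let $Q$ equal $H$ at one action and $-H$ at another. As $\pi$ varies, the backup $T_\pi Q$ then ranges over all the functions $r+\gamma PV$ above. We need no kernel eigenvalue conditions, transition densities or mixing.

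**Theorem 3** (upper bound)**.** *Suppose Assumptions 1 and 2 hold. Let $0<\epsilon\le H/\log^3(eH)$ and $0<\delta\le1/4$. There is a constant $c_0=c_0(\alpha,d)$ such that Algorithm 2, run with accuracy $c_0\epsilon$, uses at most*

$$C\,N(\epsilon)\log(AB/\delta)$$

*transitions in total. Its policy satisfies $\|Q^*-Q^{\hat\pi}\|_\infty\le\epsilon$ with probability at least $1-\delta$, and also $\mathbb E\|Q^*-Q^{\hat\pi}\|_\infty\le\epsilon$.*

**Theorem 4** (lower bound)**.** *Suppose $\alpha>1$ or $L\ge8H$. Let $0<\epsilon\le cH$ and $0<\delta\le1/4$. Consider any algorithm that, from $n$ transitions, achieves $\|Q^*-Q^{\hat\pi}\|_\infty\le\epsilon$ with probability at least $1-\delta$ whenever Assumptions 1 and 2 hold. Then*

$$n\ge c\,N(\epsilon)\log(A/\delta).$$

Where both theorems apply, they match up to constants as soon as $L=O(H)$. Substituting (5) gives (2).

To compare with (1), fix the model parameters with $L>0$ and let $n$ grow. Eventually $\theta\le1$, and Theorem 3 gives

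$$\|Q^*-Q^{\hat\pi}\|_\infty\le C\,H^{1+\frac{\alpha}{2\alpha+d}}\,L^{\frac d{2\alpha+d}}\Big(\frac{\log(AB/\delta)}{\kappa n}\Big)^{\frac\alpha{2\alpha+d}}.\tag{6}$$

The exponent of $H$ is below $3/2$, whereas (1) has $H^2$ times a constant that depends on $H$. At fixed confidence, and in expectation, there is no $\log n$. At confidence $1-n^{-4}$ we obtain the rate of (1) from $n$ transitions in total, while (1) uses order $nH\log n$. There is no conflict with the estimation lower bounds of [3, 15], because by (3) the loss averages the regression errors over the next state.

The factor $\Psi$ reflects a cost of smoothing. A state at which the next value has variance of order $H$ may have neighbors at distance $h$ with variance of order $H^2h$, and regression must use those neighbors. The second term of (2) dominates when $\epsilon>LH^{1-\alpha}$. For fixed $L$ and $\epsilon$, this happens at all long horizons.

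A fixed smooth kernel corresponds instead to $L\asymp H$. In that case, for $\alpha>1$ and fixed $\epsilon$, the optimal exponent of $H$ is

$$\max\{3+2d/\alpha,\ 4+2(d-1)/\alpha\},$$

with a transition at $\alpha=2$.

The restriction $\gamma\ge1/2$ is harmless for the upper bound. For smaller $\gamma$, replace each observed next state by a fixed state $s^\circ$ with probability $1-2\gamma$, and use discount $1/2$. This adds $(1-2\gamma)V^\pi(s^\circ)$ to each $Q^\pi$, so it cannot reduce the loss. It multiplies $L$ by at most $3$.

Some cases remain open.

- For $H/\log^3(eH)<\epsilon\le cH$, applying Theorem 3 at the endpoint matches Theorem 4 only up to a power of $\log H$.
- For $L\gg H$, the bounds differ by the term $\log B$.
- For $\alpha\le1$ and $L<8H$, Assumption 1 can force mixing, and we do not claim that Theorem 3 is tight.

The hard instances use atomic transitions and a corner of the cube, both permitted in [17]. Narrower models may be easier. Finally, our algorithm needs to know $\alpha$, $L$ and $\kappa$, and we do not analyze the multi-step variants of [17]. Complete proofs follow the references.

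## References

[1] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] X. Chen and Z. Qi. On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169, 2022.

[4] Z. Chen, C. Lu, and Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

[5] Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

[6] M. Haußmann, M. M. Çelikok, and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: Smoothed coverage and minimax rates. arXiv:2605.05791, 2026.

[7] H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

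[8] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Truncated variance reduced value iteration. arXiv:2405.12952, 2024.

[9] D. Maran, A. M. Metelli, M. Papini, and M. Restelli. Projection by convolution: Optimal sample complexity for reinforcement learning in continuous-space MDPs. In *COLT*, 2024.

[10] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

[11] R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 9:815–857, 2008.

[12] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

[13] D. Shah and Q. Xie. Q-learning with nearest neighbors. In *NeurIPS*, 2018.

[14] A. Sidford, M. Wang, X. Wu, L. F. Yang, and Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.

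[15] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053, 1982.

[16] S.-Y. Yeh, F.-C. Chang, C.-W. Yueh, P.-Y. Wu, A. Bernacchia, and S. Vakili. Sample complexity of kernel-based Q-learning. arXiv:2302.00727, 2023.

[17] M. Yu, Z. Yang, M. Wang, and Z. Wang. Provable Q-iteration with L infinity guarantees and function approximation.

[18] P. Zhao and L. Lai. Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490, 2023.

[19] M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

[20] M. Zurek and Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

# Supplementary Material

In Sections A–C, $\epsilon$ denotes the accuracy passed to the algorithm, so $\eta\le c_0/\log^3(eH)$. The constant $c_0$ is chosen last, and no other constant depends on it. The definitions give

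$$Lh^\alpha\le\eta,\quad \theta\le H,\quad \Psi\ge1,\quad 2^M\le4H,\quad \frac1h\le B\Big(\frac H\eta\Big)^{1/\alpha},\quad \log_2\frac1{c_0}\le J\le C\eta^{-1/3}.\tag{7}$$

We use Bernstein's inequality and the moment bound obtained by integrating it [2, Chapter 2]. If the $X_i$ are independent and centered, with $|X_i|\le b$ and $\sum\mathbb EX_i^2\le v$, then for $y>0$ and $q\ge1$,

$$\mathbb P\Big(\Big|\sum X_i\Big|>\sqrt{2vy}+by\Big)\le2e^{-y},\qquad \Big\|\sum X_i\Big\|_{L^q}\le C(\sqrt{qv}+qb).\tag{8}$$

## A Properties of the Transition Kernel

Write $\|\cdot\|_1$ for the total variation norm of a signed measure.

**Lemma 5.** *Let $\|W\|_\infty\le w$, $x=(s,a)$, $\tilde x=(\tilde s,a)$ and $\ell=\|s-\tilde s\|_\infty$.*

*(a) $[r(\cdot,a)]_\alpha\le L$ and $[PW(\cdot,a)]_\alpha\le2Lw/H$.*

*(b) $\|P_x-P_{\tilde x}\|_1\le C(B\ell)^\beta$.*

*(c) If $\ell\le h$, then $\int(W-PW(x))^2\,dP_{\tilde x}\le\mathbb VW(x)+Cw^2(1+\theta\ell/h)/H$.*

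*Proof.* For (a), apply Assumption 1 to $V=0$ and $V=\pm HW/w$, and use $\gamma\ge1/2$.

If $\alpha\le1$, part (a) gives $\|P_x-P_{\tilde x}\|_1\le2L\ell^\alpha/H$. This proves (b), and the bound is at most $2/H$ when $\ell\le h$.

If $\alpha>1$, take $w=1$ and $f=PW(\cdot,a)$, so that $|f|\le1$ and $[f]_\alpha\le2B^\alpha$. Every $s$ lies in a cube of side $1/B$ inside $\mathcal S$. On that cube, the Taylor polynomial of $f$ at $s$ is bounded by $C$. Equivalence of norms on polynomials gives $|\nabla f(s)|\le CB$. Hence $\|P_x-P_{\tilde x}\|_1\le CB\ell=C\theta\ell/(Hh)$.

In both cases (c) follows, because its integrand is at most $4w^2$. ∎

For a function $Z$ on $\mathcal X$, define $\|Z\|_P=\|P(\max_aZ(\cdot,a)^2)\|_\infty^{1/2}$. The next lemma applies Kolmogorov's chaining argument to the measures $P_x$. It replaces the union bound over cells.

**Lemma 6.** *There is a probability measure $\mu$ on $\mathcal S$ such that $\|P|f|\|_\infty\le C\|f\|_{L^q(\mu)}$ for all $f$ and all $q\ge p/2$. Consequently, for a jointly measurable random function $Z$ and $q\ge p$,*

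$$\big(\mathbb E\|Z\|_P^q\big)^{1/q}\le C\sup_x\big(\mathbb E|Z(x)|^q\big)^{1/q}.$$

*Proof.* For $j\ge0$, partition $\mathcal S$ into nested cubes of side $2^{-j}/\lceil B\rceil$. Let $s^{(j)}$ be the center of the level $j$ cube containing $s$. Call $P_{s^{(0)},a}$ a link of level $0$, and $P_{s^{(j)},a}-P_{s^{(j-1)},a}$ a link of level $j\ge1$.

There are at most $N_j=A(2^{j+1}B)^d$ links of level $j$. By Lemma 5(b), each has norm at most $C2^{-j\beta}$, and every $P_x$ is a convergent sum of one link from each level.

Choose a probability measure $\mu$ that dominates $|\nu|/(2^{j+1}N_j\|\nu\|_1)$ for every $j$ and every nonzero link $\nu$ of level $j$. This is possible because the masses sum to at most one. By Jensen's inequality,

$$\int|f|\,d|\nu|\le\|\nu\|_1(2^{j+1}N_j)^{1/q}\|f\|_{L^q(\mu)}\le C2^{-j\beta/2}\|f\|_{L^q(\mu)}.$$

Here we used $q\ge2(d+1)/\beta$ and $q\ge\frac12\log(AB)$. Summing over $j$ proves the first claim.

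For the second, apply the first with exponent $q/2$ to get $\|Z\|_P^q\le C^q\sum_a\int|Z(s,a)|^q\mu(ds)$. Take expectations and use $A^{1/q}\le e$. ∎

**Lemma 7.** *Let $U,U'$ be supersolutions for $g$, and suppose $W=U-U'$ satisfies $\|W\|_\infty\le w$. Then*

$$\gamma\,\mathbb VW\le4w\,D_g\Big(\frac{U+U'}2-\frac{W^2}{4w}\Big).$$

*Proof.* We have $|W-\gamma PW|=|D_gU-D_gU'|\le D_gU+D_gU'$. Therefore

$$\gamma\mathbb VW\le\gamma P(W^2)-(\gamma PW)^2\le\gamma P(W^2)-W^2+2w(D_gU+D_gU'),$$

and the last expression equals the stated bound. ∎

## B One Step Approximation Error

In this section we condition on all design points $x_i$ and assume that no fit aborts, an event determined by the design. We also condition on earlier batches. Then $W$ is fixed and the current responses are independent.

**Lemma 8.** *Consider a $t$-fit on a cell of side $\ell$, with responses $Y_i$. At any $s\in\mathcal S$ within distance $\ell$ of its cube, the fit equals $\sum_i\omega_i(s)Y_i$, where*

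$$|\omega_i(s)|\le C/t,\qquad \Big|\sum_i\omega_i(s)f(s_i)-f(s)\Big|\le C[f]_\alpha\ell^\alpha\quad\text{for every }f.$$

*Suppose $|Y_i|\le w$ and the average variance of the $Y_i$ is at most $v$. Then, except with probability $Ce^{-\iota}$, for all such $s$,*

$$\Big|\sum_i\omega_i(s)(Y_i-\mathbb EY_i)\Big|\le C\big(\sqrt{v\iota/t}+w\iota/t\big).\tag{9}$$

*Proof.* Rescale the cube to $[0,1]^d$. Let $\phi$ be the vector of an orthonormal basis of the polynomials of degree at most $\underline\alpha$. If such a polynomial $f$ has $\int f^2=1$, then $f^2$ is $C$-Lipschitz. The retained points are equally divided among the subcells, so their average of $f^2$ is at least $1-C/R$.

Fix $R$ so that this is at least $1/2$. The empirical Gram matrix $\Sigma$ then has all eigenvalues at least $1/2$, and

$$\omega_i(s)=\phi(s)^\top\Sigma^{-1}\phi(s_i)/(tR^d).$$

This bounds the weights. They reproduce polynomials, so Taylor expansion at $s$ bounds the bias. For (9), apply (8) to each coordinate of $\sum_i\Sigma^{-1}\phi(s_i)(Y_i-\mathbb EY_i)$. ∎

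**Lemma 9** (plain estimator)**.** *Let $\|W\|_\infty\le w$, and let $Z$ be either*

$$\frac{|\widehat P_mW-PW|}{\sqrt{\mathbb VW/H+w^2/H^2}}\qquad\text{or}\qquad|\hat r_m-r|.$$

*If $p\le q\le m/(H\Psi)$, then $(\mathbb E\|Z\|_P^q)^{1/q}\le C\big(\sqrt{qH\Psi/m}+\eta\big)$.*

*Proof.* Fix $x$ and put $S=\mathbb VW(x)+w^2/H$. By Lemmas 5(a) and 8, the bias of $\widehat P_mW(x)$ is at most $C\eta w/H$. We claim that its weights are at most $C\Psi/m$ and that its variance is at most $C\Psi S/m$.

For $d\ge2$, the claim follows directly from Lemmas 5(c) and 8.

For $d=1$, the cells $c_1(x),\dots,c_M(x)$ are disjoint, so the $M$ fits are independent. The weights at level $l$ are at most $C2^l/(Mm)\le C\Psi/m$. Points of $c_l(x)$ lie within $2^{1-l}h$ of $x$. By Lemma 5(c), the variance is at most

$$\sum_{l=1}^M\frac{C2^l}{M^2m}\Big(S+2^{-l}\theta\frac{w^2}H\Big)\le\frac Cm\Big(\frac{2^M}{M^2}+\frac\theta M\Big)S\le\frac{C\Psi S}m.$$

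This proves the claim.

Let $\rho=\sqrt{qH\Psi/m}\le1$. By (8), the centered estimate has $L^q$ norm at most $C\rho\sqrt{S/H}+C\rho^2w/H$. Thus $\|Z(x)\|_{L^q}\le C(\rho+\eta)$.

For rewards, the same weights have bounded absolute sum. They give variance at most $C\Psi/m$ and bias at most $C\eta$, so the same bound holds. Lemma 6 completes the proof. ∎

**Lemma 10** (optimistic estimator)**.** *Let $\|W\|_\infty\le w$. Except with probability $Ce^{-\iota}$ per cell, the following holds everywhere and for all $\lambda\in(0,1]$:*

$$0\le\overline P_{t,w}W-PW\le C\lambda\frac{\mathbb VW}w+Cw\Big(\frac{\lambda(1+\theta)+\eta}H+\frac\iota{\lambda t}\Big).\tag{10}$$

*Proof.* In one cell, let $\bar Y$ be the average response and $\bar y=\mathbb E\bar Y$. Let $\tilde v$ be the average of $(Y_i-\bar y)^2$, and put $v=\mathbb E\tilde v$. Then $\tilde v=\hat v+(\bar Y-\bar y)^2$. By (8), except with probability $4e^{-\iota}$,

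$$(\bar Y-\bar y)^2\le Cw^2\iota/t,\qquad|\tilde v-v|\le v/2+Cw^2\iota/t.$$

Hence $v\le2\hat v+Cw^2\iota/t$ and $\hat v\le2v+Cw^2\iota/t$.

The average variance of the $Y_i$ is at most $v$. So, for large $C_2$, the bonus exceeds the sum of the noise (9) and the bias $C\eta w/H$. Thus $\overline P_{t,w}W-PW$ lies between zero and twice the bonus.

The number $\bar y$ minimizes $y\mapsto\sum_i\mathbb E(Y_i-y)^2$. Lemma 5(c) therefore gives $v\le\mathbb VW(x)+Cw^2(1+\theta)/H$ at each $x$ in the cell. Finish with $\sqrt{v\iota/t}\le\lambda v/w+w\iota/(\lambda t)$. ∎

## C Error Propagation and Proof of Theorem 3

The iterates of Algorithm 1 always satisfy $V_k-b\le V_{k+1}\le V_k$. So each call to $\overline P$ meets its norm requirement, and the output always lies in $[-u,0]$.

**Lemma 11** (inner loop)**.** *Suppose $g\le0$, $V_g^*\ge-u$, and (10) holds at every call in Algorithm 1. Then the output $W$ is a supersolution for $g$, and $W\le V_g^*+u/4$.*

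*Proof.* **Supersolutions.** Put $TV=\max_a(g+\gamma PV)$. By (10), $E_k\ge PV_k$. The function $V_0=0$ is a supersolution. If $V_k$ is one, then

$$V_{k+1}\ge\min\{V_k,TV_k\}=TV_k\ge TV_{k+1}.$$

So every $V_k$ is a supersolution. In particular $V_k\ge-u$, and $W=V_{K-1}$.

**A bound on the overestimation.** For $k<K$, let $k_i=2^i\lfloor k/2^i\rfloor$. For $0\le i<I$, define

$$W_{k,i}=V_{k_i}-V_{k_{i+1}},\qquad U_{k,i}=\frac{V_{k_i}+V_{k_{i+1}}}2-\frac{W_{k,i}^2}{4\cdot2^ib},\qquad U_k=\frac1I\sum_{i<I}U_{k,i}.$$

Since $\|W_{k,i}\|_\infty\le2^ib$, Lemma 7 gives $\gamma\mathbb VW_{k,i}/(2^ib)\le4D_gU_{k,i}$. Hence $U_k$ is a supersolution, and $-u\le U_k\le0$.

The function $E_k$ is the sum of the optimistic estimates of $PW_{k,i}$ over those $i$ with $k_i\ne k_{i+1}$. Sum (10) with $w=2^ib$ and $t=2^it_0$, and use $\sum_{i<I}2^i\le8H$. This gives

$$\gamma(E_k-PV_k)\le C\lambda I\,D_gU_k+Cb\Big(\lambda(1+\theta)+\eta+\frac{I\iota}{\lambda t_0}\Big).$$

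Take $\lambda=c_1/(I+\theta)$. Choose $c_1$ small, then $C_3$ large, and then $c_0$ small. With $\sigma=1/250$, we obtain

$$\gamma(E_k-PV_k)\le\sigma(D_gU_k+b).\tag{11}$$

**Slow variation.** We have $\|U_{k,i}-V_k\|_\infty\le2\cdot2^ib$. Also $U_{k+1,i}=U_{k,i}$ unless $2^i$ divides $k+1$. So $U_{k,i}$ changes at most $K/2^i$ times, each time by at most $5\cdot2^ib$. Therefore

$$\sum_{k=0}^{K-2}\|U_{k+1}-U_k\|_\infty\le5Kb\le40u.\tag{12}$$

**Contraction.** Let $F_k=V_k-\sigma U_k-(1-\sigma)V_g^*$ and $y_k=\sup F_k$. Note that $y_k\le u$. By (11),

$$g+\gamma E_k\le\sigma U_k+(1-\sigma)(g+\gamma PV_g^*)+\gamma PF_k+\sigma b\le\sigma U_k+(1-\sigma)V_g^*+\gamma y_k+\sigma b.$$

The function $V_k-b$ obeys the same final bound, because $y_k\le u$ implies $y_k-b\le\gamma y_k$. Hence $V_{k+1}$ does too, and

$$y_{k+1}\le\gamma y_k+\sigma b+\sigma\|U_{k+1}-U_k\|_\infty.$$

Since $K-1\ge3H$, (12) gives $y_{K-1}\le(e^{-3}+41\sigma)u$. Finally,

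$$W-V_g^*=F_{K-1}+\sigma(U_{K-1}-V_g^*)\le(e^{-3}+42\sigma)u\le u/4.\qquad∎$$

**Proof of Theorem 3.**

*Step 1: sample size.* One call to Algorithm 1 uses at most $CKIt_0/(\kappa h^d)$ transitions. We have $I+\theta\le CI\Psi$ and $I\le CJ$. By (7), $\iota J^4\le CpJ^5\le Cp\eta^{-2}$. The total is therefore at most

$$\frac{CH\Psi}{\kappa h^d}\big(p\eta^{-2}+\iota J^4\big)\le CpN(\epsilon)\le CN(\epsilon)\log(AB/\delta).$$

*Step 2: a good event.* There are at most $CJHAh^{-d}\le e^{C(p+J)}$ fits. Each $t$-fit has $t\ge4\iota$, and each of its subcells has expected count at least $2t$. By the Chernoff bound, it aborts with probability at most $R^de^{-t/4}\le Ce^{-\iota}$.

Let $Z_j$ be the normalized error in Lemma 9 for $W=W_j$, $w=u_j$ and $m=m_j$. Put $z_j=\|Z_j\|_P$ and $z_r=\|\hat r_{m_0}-r\|_P$.

Lemma 9 with $q=\iota$ and Markov's inequality give $z_j\le C(J^{-3/2}+\eta)$, except with probability $e^{-\iota}$. Every fit in $\widehat P_{m_j}$ has $t\ge\iota J^3/4$. So (9) gives $\|\widehat P_{m_j}W_j-PW_j\|_\infty\le Cu_j(J^{-3/2}+\eta)$, except with probability $Ce^{-\iota}$ per fit.

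Take $C_1$ large and $c_0$ small, and use (7). We obtain an event $\mathcal E$ of probability at least $1-\delta\eta/2$ on which no fit aborts, (10) always holds, and

$$\sum_{j<J}z_j\le\frac1{40},\qquad\|\widehat P_{m_j}W_j-PW_j\|_\infty\le\frac{u_j}8\quad\text{for all }j.\tag{13}$$

Steps 3 and 4 take place on $\mathcal E$.

*Step 3: the scale halves.* All $g_j$ are nonpositive. We show by induction that $V_{g_j}^*\ge-u_j$. This holds for $j=0$ since $g_0\ge-2$. Suppose it holds for $j$, so that Lemma 11 applies.

Let $\xi_j=g_{j+1}+D_{g_j}W_j$. Since $-D_{g_j}W_j\le0$, clipping at zero cannot increase the error. Thus $|\xi_j|\le\gamma|\widehat P_{m_j}W_j-PW_j|$. By (4), for every policy $\pi$,

$$V_{g_{j+1}}^\pi=V_{g_j}^\pi-W_j+G^\pi\xi_j.\tag{14}$$

Define $\mathcal L_j(\pi)=\|P(V_{g_j}^*-V_{g_j}^\pi)\|_\infty$. Apply Lemma 7 to the supersolutions $W_j$ and $0$, with $w=u_j$. The function inside $D_{g_j}$ is nonpositive, so (4) yields

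$$PG^\pi(\gamma\mathbb VW_j)\le-4u_jPV_{g_j}^\pi\le4u_j\big(u_j+\mathcal L_j(\pi)\big).$$

Every state in the expectation $PG^\pi$ is drawn from some $P_x$. Hence $PG^\pi(Z_j^2)\le Hz_j^2$. The Cauchy–Schwarz inequality now gives, simultaneously for all policies,

$$PG^\pi|\xi_j|\le z_j\sqrt{u_j\big(5u_j+4\mathcal L_j(\pi)\big)}\le z_j\big(3u_j+2\mathcal L_j(\pi)\big).\tag{15}$$

Let $\pi_j$ be optimal for $g_j$, so that $\mathcal L_j(\pi_j)=0$. By (13) and (15),

$$G^{\pi_j}|\xi_j|\le\|\xi_j\|_\infty+\|PG^{\pi_j}|\xi_j|\|_\infty\le u_j/4.$$

Then (14) and Lemma 11 give $V_{g_{j+1}}^*\ge-u_j/2=-u_{j+1}$.

*Step 4: the loss of the policy.* Write $\mathcal L_j=\mathcal L_j(\hat\pi)$. Since $g_J\le0$, we have $\max_ag_J\ge V_{g_J}^*\ge-u_J$. So $\hat\pi$ earns at least $-u_J$ per step under $g_J$, and $\mathcal L_J\le Hu_J\le2\epsilon$.

Applying (14) and (15) to $\pi_j$ and to $\hat\pi$ gives

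$$\mathcal L_j\le\mathcal L_{j+1}+z_j(6u_j+2\mathcal L_j).$$

By (13), $\max_j\mathcal L_j\le2\epsilon+6\sum_jz_ju_j+\frac1{20}\max_j\mathcal L_j$. Hence $\mathcal L_0\le3\epsilon+7\sum_jz_ju_j$.

Also $PG^\pi|g_0+1-r|\le Hz_r$ for every $\pi$. With (3), this yields

$$\|Q^*-Q^{\hat\pi}\|_\infty\le3\epsilon+X,\qquad X=7\sum_{j<J}z_ju_j+2Hz_r.$$

*Step 5: conclusion.* Set $X=0$ if the algorithm aborts. Lemma 9 with $q=p$ gives $\|z_j\|_{L^p}\le C2^{j/2}\eta$ and $\|z_r\|_{L^p}\le C\eta$ for every design without an abort. These bounds do not condition on $\mathcal E$. Since $u_j=2^{1-j}H$, we get $\|X\|_{L^p}\le C\epsilon$.

By Markov's inequality, $X\le e^2C\epsilon$ except with probability $e^{-2p}\le\delta/2$. So the loss is at most $C'\epsilon$ with probability at least $1-\delta$. The loss never exceeds $2H$, so $\mathcal E^c$ contributes at most $\epsilon$ to its expectation. The expected loss is therefore also at most $C'\epsilon$, after enlarging $C'$.

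Take $c_0\le1/C'$ and run the algorithm with accuracy $c_0\epsilon$. Since $\Psi$ is nondecreasing in $\theta$, we have $N(c_0\epsilon)\le c_0^{-2-d/\alpha}N(\epsilon)$. This proves the theorem. ∎

## D Proof of Theorem 4

Here $\eta=\epsilon/H\le c$. Let $\mathbf 0$ and $\mathbf 1$ be the all-zero and all-one corners of $\mathcal S$. Put $\Delta=128\eta/H$, and take $c$ small enough that $\Delta\le1/(2H)$.

*Step 1: a profile.* Let $B_0\ge d$ be a large constant. If $\alpha\le1$ or $B\le B_0$, set $\chi(s)=\|s\|_1/d$. Otherwise set

$$\chi(s)=\frac{1-e^{-(B/B_0)\|s\|_1}}{1-e^{-(B/B_0)d}}.$$

In both cases $0\le\chi\le1$, $\chi(\mathbf 0)=0$ and $\chi(\mathbf 1)=1$. Moreover $\chi\le2/3$ on $[0,1/(2B)]^d$. If $\alpha>1$, then $\chi(s)\ge cB\|s\|_1$ on $[0,1/B]^d$.

We also have $[\chi]_\alpha\le L/(8H)$. Indeed, the linear profile has seminorm $0$ if $\alpha>1$. It has seminorm at most $1$ if $\alpha\le1$, in which case $L\ge8H$. The exponential profile has seminorm at most $C(B/B_0)^\alpha=CB_0^{-\alpha}L/H$, which suffices for large $B_0$.

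*Step 2: a perturbation.* Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ supported in $(-1,1)^d$, with $\varphi(0)=1$. Choose $C_4\ge1$ with $C_4^\alpha\ge512[\varphi]_\alpha$, the seminorm being taken on $\mathbb R^d$.

If $C_4h\le1/(2B)$, then $h^\alpha=\eta/L$. In this case set $\ell=C_4h$ and $\psi(s)=\varphi(s/\ell)$.

Otherwise $L<H$, because $L\ge H$ would give $Bh\le\eta^{1/\alpha}\le1/(2C_4)$. So $\alpha>1$, $B=1$, $\chi$ is linear and $h>1/(2C_4)$. In this case set $\ell=1$ and $\psi=1-\chi$.

Either way, $\psi$ vanishes on $\mathcal S\setminus[0,\ell]^d$, and

$$\psi(\mathbf 0)=1,\quad 0\le\psi\le\min\{1,3(1-\chi)\},\quad h\le\ell\le\min\{Ch,1/B\},\quad 2H\Delta[\psi]_\alpha\le L/2.$$

*Step 3: the instances.* For each $a^*\in\mathcal A$, define an MDP $\mathcal M_{a^*}$ with deterministic reward $r(s,a)=1-\chi(s)$ and transitions

$$P_{s,a}=(1-f(s,a))\,\delta_{\mathbf 0}+f(s,a)\,\delta_{\mathbf 1},\qquad f(s,a)=\frac1H+\gamma\chi(s)-\Delta\psi(s)\mathbf 1\{a=a^*\}.$$

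Then

$$f\ge\frac{1+H\chi}{4H},\qquad1-f\ge\gamma(1-\chi)\ge\frac\psi6.\tag{16}$$

For $\|V\|_\infty\le H$, the backup $r+\gamma PV$ has seminorm at most $(1+2H)[\chi]_\alpha+2H\Delta[\psi]_\alpha\le L$. So Assumption 1 holds.

Let $\tau$ have density $\kappa$ at each action, with its remaining mass placed at the state $\mathbf 1$. Then Assumption 2 holds.

*Step 4: separation.* The state $\mathbf 1$ is absorbing and has reward zero. If $\pi(a^*\mid\mathbf 0)=y$, then

$$V^\pi(\mathbf 0)=\frac1{(1+\gamma)/H-\gamma\Delta y}.$$

For $y\le1/2$, this gives $V^*(\mathbf 0)-V^\pi(\mathbf 0)\ge\gamma\Delta H^2/8\ge8\epsilon$. The probability of staying at $\mathbf 0$ is at least $\gamma$, so by (3) the loss is at least $8\gamma^2\epsilon\ge2\epsilon$.

Let $\mathbb P_a$ be the law of the data and output under $\mathcal M_a$. The events $F_a=\{\hat\pi(a\mid\mathbf 0)>1/2\}$ are disjoint, and a successful algorithm has $\mathbb P_a(F_a)\ge1-\delta$ for every $a$.

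Fix an action $a'$. Some $a\ne a'$ satisfies $\mathbb P_{a'}(F_a)\le\delta/(A-1)$. The data processing inequality gives

$$\mathrm{KL}(\mathbb P_a\|\mathbb P_{a'})\ge(1-\delta)\log\frac{A-1}\delta-\log2\ge\frac18\log\frac A\delta.\tag{17}$$

*Step 5: information.* The two MDPs differ only at the actions $a$ and $a'$, and only where $\psi>0$. For Bernoulli laws, $\mathrm{KL}(f\|f')\le(f-f')^2/(f'(1-f'))$. By (16),

$$\mathrm{KL}(\mathbb P_a\|\mathbb P_{a'})\le48\,n\kappa\Delta^2H\int_{[0,\ell]^d}\frac{ds}{1+H\chi(s)}\le Cn\kappa\Delta^2Hh^d\int_{[0,1]^d}\frac{dy}{1+\theta\|y\|_1}.$$

The second inequality uses $H\chi(\ell y)\ge c\theta\|y\|_1$. This follows from Step 1 if $\alpha>1$, and it is trivial otherwise because $\theta=0$.

For $d\ge2$, the function $1/\|y\|_1$ is integrable, so the last integral is at most $\min\{1,C/\theta\}$. For $d=1$, it equals $\log(1+\theta)/\theta$, read as $1$ when $\theta=0$. In both cases it is at most $C/\Psi$. Hence

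$$\mathrm{KL}(\mathbb P_a\|\mathbb P_{a'})\le\frac{Cn\kappa\epsilon^2h^d}{H^3\Psi}=\frac{Cn}{N(\epsilon)}.$$

Combining this with (17) gives $n\ge cN(\epsilon)\log(A/\delta)$. ∎
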